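# The Critical Truncation Order of Data-Driven Carleman Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Carleman models fitted by least squares to integrated trajectories have been observed to deteriorate at high truncation orders. This paper locates the order at which they lose stability, for exact data from a small box around a stable equilibrium of an analytic system. Let $r$ be the half-width of the box, $p$ the degree of the first nonlinear term, and $\Lambda>1$ the peak overshoot of the linearization. Put $N_0=(p-1)\log(1/r)/\log\Lambda$. Given at least polylogarithmically many uniformly sampled trajectories of sufficient fixed length, every order up to $N_0-O(\log N_0)$ yields, with high probability, a stable model with an error bound valid for all time.

This threshold is shown to be sharp as $r\to0$ in two cases, both requiring a nondegenerate peak. If the nonlinearity is quadratic and transversal at the peak, and there are $r^{-o(1)}$ trajectories, an order $(1+o(1))N_0$ is unstable with probability at least $1/2-o(1)$. If it is cubic and points outward at the peak, the probability tends to one, with no upper limit on the number of trajectories. For the time-reversed Van der Pol oscillator, the critical order is $(8.09\ldots+o(1))\log(1/r)$.

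## I. Introduction

Choosing the size of a lifted linear model is a basic difficulty in nonlinear system identification. Carleman lifting uses the monomials of degrees $1,\dots,N$ as state variables. When the vector field is known and its Jacobian is Hurwitz, the truncated matrix is block triangular and Hurwitz for every $N$. Its error is well understood [2], [3], [4].

Abudia, Rosenfeld, and Kamalapurkar [1] estimate the lifted matrix from integrals of measured trajectories and give an error bound on a short time interval. In experiments on a Van der Pol oscillator sampled from a square, they report a critical order beyond which the identified model gets worse. They leave the role of machine precision for future study. This raises the question addressed here: *is there a critical order when the data and the arithmetic are exact, and what determines it?*

Related questions have been studied for extended dynamic mode decomposition (EDMD). Finite-data error bounds are given in [5], [6], and the response of eigenvalues to sampling error, for a fixed dictionary, is quantified in [7]. The methods in [8], [9] modify the regression so as to recover Taylor coefficients. An example in [10] shows that, for specially constructed dictionaries, identified generators need not obey a uniform growth bound. These results do not locate the degree at which a monomial least-squares model becomes unstable.

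The answer found here depends on how far the linearized flow carries the sampling box outside itself. An overshoot $\Lambda$ in the state becomes $\Lambda^N$ on monomials of degree $N$. The nonlinearity sends those monomials out of the dictionary with relative strength $r^{p-1}$. Taylor truncation discards the overflow, whereas least squares feeds it back, closing a loop with gain about $r^{p-1}\Lambda^N$.

That transient growth amplifies perturbations is classical [11]. The contribution of this paper is to prove that this gain gives a stability guarantee (Theorem 1), and that instability occurs just beyond it for the quadratic and cubic systems described above (Theorem 2). Unless the flow is polynomial, the unstable mode almost surely reaches the predicted state (Theorem 3).

Section II states the problem, and Section III gives an operator description of the estimator. Sections IV and V treat the orders below and above the threshold, and Section VI combines them. The oscillator of [1] is analyzed in Section VII. Sections VIII and IX discuss the results and the remaining questions.

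## II. Problem Statement

Consider $\dot x=f(x)$ in $\mathbb R^d$. The data are exact trajectories $\gamma_1,\dots,\gamma_m$ on $[0,T]$. Their initial states are independent and uniform on $[-r,r]^d$. Let $l(x)\in\mathbb R^{\mathbb M}$ list the monomials of degrees $1,\dots,N$, and let $\Gamma(t)$ have columns $l(\gamma_i(t))$. The model of [1] is

$$\dot{\hat z}=\hat A\hat z,\quad \hat z(0)=l(x(0)),\qquad \hat A=(\Gamma(T)-\Gamma(0))I_\Gamma^\dagger,\quad I_\Gamma=\int_0^T\Gamma(t)\,dt. \tag{1}$$

The first $d$ components, $\hat z|_d$, predict the state. The **critical order** $N_c$ is defined as the least $N$ for which $\hat A$ is Hurwitz with probability less than $2/3$.

**Assumption 1.** The field is analytic near $0$, with expansion $f(x)=Jx+\sum_{k\ge p}f_k(x)$ into homogeneous terms, where $p\ge2$. The matrix $J$ is Hurwitz, and $\|e^{TJ}\|_\infty<1$.

Define the row sums and the overshoot by

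$$\rho_i(t)=\sum_k|(e^{tJ})_{ik}|,\qquad \Lambda=\max_{i,\;t\ge0}\rho_i(t)=\max_{t\ge0}\|e^{tJ}\|_\infty .$$

**Assumption 2.** The overshoot satisfies $\Lambda>1$ and is attained at exactly one pair $(i,t)$, labeled $(1,t^*)$. The first row of $e^{t^*J}$ has no zero entry, and $\rho_1''(t^*)<0$.

Under these assumptions $d\ge2$, and submultiplicativity gives $0<t^*<T$. There is also $\theta\in(0,1)$ with $\rho_i(t)\le\theta\Lambda$ for all $t$ and all $i\ge2$. Let $v\in\{\pm1\}^d$ be the sign pattern of the first row of $e^{t^*J}$, and put

$$y=e^{t^*J}v,\qquad \nu=(f_p(y))_1,\qquad N_0=\frac{(p-1)\log(1/r)}{\log\Lambda}.$$

Thus $\pm v$ are the vertices that overshoot most, $y_1=\Lambda$, and $\nu$ is the outward component of the nonlinearity at the peak.

The last assumption is needed only to pass from eigenvalues to predictions.

**Assumption 3.** There is no $N$ for which all the Lie derivatives $(f\cdot\nabla)^kx_i$ are polynomials of degree at most $N$.

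## III. Data-driven Carleman Lifting

Rescale the state so that the initial points $\xi_1,\dots,\xi_m$ lie in $[-1,1]^d$. The field becomes $Jx+\sum_k r^{k-1}f_k$. When $I_\Gamma$ has full row rank, this changes $\hat A$ by a diagonal similarity. Put

$$\epsilon=r^{p-1},\qquad \sigma=\epsilon\Lambda^N .$$

Constants $c,C>0$ depend only on $f$ and $T$ and may change from line to line. The symbol $O^*(a)$ denotes a quantity of norm at most $CN^Ca$. In all estimates, $r\le (CN^C)^{-1}$ for a sufficiently large $C$.

### A. Operators and norms

Let $\mathcal H_n$ be the space of homogeneous polynomials of degree $n$, and let $\mathcal P=\mathcal H_1\oplus\dots\oplus\mathcal H_N$. For a power series $g$, let $Qg$ be its part of degree greater than $N$, and set

$$\|g\|_\varrho=\sum_\alpha|g_\alpha|\varrho^{|\alpha|}.$$

An unlabeled norm has $\varrho=N$. The space $L^2$ refers to the uniform probability measure on the cube. The empirical inner product is $\langle g,h\rangle_m=m^{-1}\sum_ig(\xi_i)h(\xi_i)$, with seminorm $\|\cdot\|_m$.

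Let $\phi_t$ be the rescaled flow and $L$ its Lie derivative. Define

$$K_tg=g\circ\phi_t,\quad U_tg=g\circ e^{tJ},\quad S=\int_0^TK_t\,dt,\quad S_0=\int_0^TU_t\,dt,\quad F_k=f_k\cdot\nabla .$$

On $\mathcal P$, define

$$E=QL,\quad \bar L=L-E,\quad D=I-K_T=-SL,\quad D_0=I-U_T,\quad G=\epsilon S_0QF_p .$$

The operator $\bar L$ is the model-based Carleman truncation. It is Hurwitz, and $e^{t\bar L}=(I-Q)K_t$ because $L$ does not lower degrees.

Choose $\omega>0$ with $\|e^{tJ}\|_\infty\le Ce^{-2\omega t}$. Each $\|\cdot\|_\varrho$ is a Banach algebra norm. Variation of constants and the contraction principle therefore give, componentwise,

$$\|\phi_t-e^{tJ}x\|_\varrho\le C\epsilon\varrho^pe^{-2\omega t},\qquad 0<\varrho\le c/r. \tag{2}$$

The components of $e^{tJ}x$ have norms $N\rho_i(t)$. Telescoping each monomial shows that, on $\mathcal H_n$,

$$\|K_t\|+\|U_t\|\le C\Lambda^ne^{n/N-2\omega t},\qquad \|K_t-U_t\|\le Cn\epsilon N^{p-1}\Lambda^ne^{n/N-2\omega t}. \tag{3}$$

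At $t=T$, Assumption 1 allows the factor $\Lambda^ne^{n/N}$ to be omitted. Analyticity gives $\|F_k|_{\mathcal P}\|\le(CN)^k$. Summing over $k$ yields $\|\bar L\|=O^*(1)$, $\|D_0^{\pm1}\|\le C$, and

$$D-D_0=O^*(\epsilon),\quad SE=O^*(\sigma),\quad (S-S_0)E=O^*(\epsilon\sigma),\quad SE-G=O^*(r\sigma). \tag{4}$$

### B. Least squares

Let $P_\alpha=\prod_iP_{\alpha_i}(x_i)$ be the orthonormal Legendre polynomials, with leading terms $\kappa_\alpha x^\alpha$. The following classical facts [12] will be used:

- $4^{-n}\kappa_n^2$ decreases from $1$ to $2/\pi$.
- $(-1)^nP_{2n}(0)$ lies between two positive constants.
- $|P_n(x)|\le\min\{\sqrt{2n+1},\,C(1-x^2)^{-1/4}\}$ on $[-1,1]$. Consequently $\int P_n^4\le C\log(n+2)$.

As usual in least-squares approximation [13], the data are required to satisfy

$$\|q\|_{L^2}\le2\|q\|_m\qquad\text{for all }q\in\mathcal P. \tag{5}$$

Let $\delta$ be the spectral distance from the identity to the empirical Gram matrix of $\{P_\alpha:|\alpha|\le N+2\}$. Summing the variances of its entries gives $\mathbb E\delta^2=O^*(1/m)$. Hence

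$$\delta=O^*(m^{-1/2})\quad\text{with probability at least }1-1/N. \tag{6}$$

Condition (5) holds whenever $\delta\le1/2$.

Let $\Pi$ be the empirical orthogonal projection onto $\mathcal P$. Call a linear map $W$ from $\mathcal P$ to power series *injective on the data* if $\|Wq\|_m>0$ for $q\ne0$. In that case, let $Y_Wg$ be the minimizer of $\|Wq-g\|_m$ over $q\in\mathcal P$.

**Lemma 1.** *Assume (5), and consider power series without constant term. Then $\Pi=O^*(1)$. If $\eta=\|W-D_0\|\le(CN^C)^{-1}$, then $W$ is injective on the data and $Y_W=D_0^{-1}\Pi+O^*(\eta)$.*

*Proof.* Put $\varkappa=(2N)^N$. The univariate Legendre and Chebyshev polynomials of degree $n$ have leading coefficient at most $2^n$ and zeros in $[-1,1]$. Their tensor products of degree $n\le N$ therefore have norm at most $e(2N)^n$. By (5),

$$\|q\|=O^*(\varkappa\|q\|_m),\qquad q\in\mathcal P. \tag{7}$$

Write $\mathsf T_\beta$ for the tensor Chebyshev polynomials. One has $x^\alpha=\mathbb E\prod_i\mathsf T_{|s_i|}(x_i)$, where the $s_i$ are independent simple random walks with $\alpha_i$ steps. Exponential Markov inequalities give

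$$\Pr\Big(\sum_i|s_i|\ge k\Big)\le2^dN^{|\alpha|}(2N-1)^{-k}.$$

The Chebyshev coefficients of $g$ thus satisfy $\sum_{|\beta|\ge k}|c_\beta|\le2^d(2N-1)^{-k}\|g\|$. For $q_g=\sum_{|\beta|\le N}c_\beta(\mathsf T_\beta-\mathsf T_\beta(0))\in\mathcal P$, it follows that

$$\|q_g\|=O^*(\|g\|),\qquad \sup_{[-1,1]^d}|g-q_g|\le C\|g\|/\varkappa. \tag{8}$$

Together, (7) and (8) give $\Pi=O^*(1)$ and $\|g-\Pi g\|_m\le C\|g\|/\varkappa$.

Now $\Pi W=D_0+O^*(\eta)$ has a bounded inverse. Therefore

$$\|q\|=O^*(\varkappa\|Wq\|_m),\qquad \|(I-\Pi)Wq\|_m=O^*(\eta\|Wq\|_m).$$

The first bound proves injectivity. Given $g$, set $q_0=(\Pi W)^{-1}\Pi g$ and $h=g-Wq_0$. Then $\Pi h=0$, so $\|h\|_m=O^*(\|g\|/\varkappa)$. For $q_1=Y_Wh=Y_Wg-q_0$,

$$\|Wq_1\|_m^2=\langle Wq_1,h\rangle_m=\langle(I-\Pi)Wq_1,h\rangle_m .$$

Hence $q_1=O^*(\eta\|g\|)$. Finally, $q_0=D_0^{-1}\Pi g+O^*(\eta\|g\|)$. ∎

Let $\hat L$ be the operator on $\mathcal P$ with matrix $\hat A^T$, so that $\hat z_i(t)=(e^{t\hat L}x_i)(x(0))$. By (1), $\hat Lq$ minimizes $\|Sq'+Dq\|_m$ over $q'\in\mathcal P$. From now on, take

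$$W=-S\bar L=D+SE.$$

If $W$ is injective on the data, then $I_\Gamma$ has full row rank and

$$\hat L=\bar LY_WD=\bar L-\bar LY_WSE. \tag{9}$$

## IV. Error Analysis Below the Critical Order

**Theorem 1.** *Under Assumption 1, there are $C,\omega>0$ with the following property. If the data satisfy (5) and*

$$CN^Cr^{p-1}\Lambda^N\le1, \tag{10}$$

*then $\hat A$ is Hurwitz. Moreover, in the original coordinates and for every $x(0)\in[-r,r]^d$,*

$$\|x(t)-\hat z|_d(t)\|_\infty\le r\,(CNr)^Ne^{-\omega t},\qquad t\ge0. \tag{11}$$

*Proof.* By (4), $W-D_0=O^*(\sigma)$. Lemma 1 gives (9), with $Y_W=O^*(1)$.

The main estimate is

$$SEe^{t\bar L}=O^*(\sigma e^{-2\omega t}). \tag{12}$$

Bounding the factors separately would count the overshoot twice. Instead, write

$$SEe^{t\bar L}=S_0EU_t+(S-S_0)EU_t+SE(e^{t\bar L}-U_t).$$

By (3) and (4), the last two terms are $O^*(\sigma^2e^{-2\omega t})$. For the first term, the chain rule gives

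$$U_sEU_tq=Q\Big[(\nabla q)(e^{(t+s)J}x)\cdot e^{tJ}\sum_{k\ge p}r^{k-1}f_k(e^{sJ}x)\Big].$$

The two linear flows have merged inside $\nabla q$, so this is $O^*(\sigma e^{-2\omega t}\|q\|)$. Integration over $s\in[0,T]$ proves (12).

Let $h(t)=SEe^{t\hat L}q$ and $h_0(t)=SEe^{t\bar L}q$. By (9),

$$e^{t\hat L}q=e^{t\bar L}q-\int_0^te^{(t-s)\bar L}\bar LY_Wh(s)\,ds .$$

Applying $SE$ and using (10) and (12) gives $\sup_te^{\omega t}\|h(t)\|\le2\sup_te^{\omega t}\|h_0(t)\|$. Substituting back,

$$\|e^{t\hat L}q-e^{t\bar L}q\|=O^*\Big(\Lambda^Ne^{-\omega t}\sup_se^{\omega s}\|h_0(s)\|\Big). \tag{13}$$

Every solution therefore decays, so $\hat A$ is Hurwitz.

Now take $q=x_i$ and $\varrho=c/r$. By (2), both $QK_tx_i$ and $Ee^{t\bar L}x_i$ have $\varrho$-norm at most $CN\varrho e^{-2\omega t}$. They contain only degrees above $N$. Their norms at radius $2\Lambda N$ are consequently at most $(CNr)^Ne^{-2\omega t}$. Since $\|Sg\|\le T\|g\|_{2\Lambda N}$, the same bound holds for $h_0$. Combining (13) with $K_tx_i-e^{t\bar L}x_i=QK_tx_i$, and undoing the scaling, proves (11). ∎

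## V. Loss of Stability

**Theorem 2.** *Under Assumptions 1 and 2, there is $b>0$ such that the following hold as $r\to0$ with $m\ge N_0^b$.*

*(a) If $p=2$, $\nu\ne0$, and $\log m=o(N_0)$, there is a deterministic odd order $N=N_0+O(\log m)$ at which $\hat A$ has a positive real eigenvalue with probability at least $1/2-o(1)$.*

*(b) If $p=3$ and $\nu>0$, there is a deterministic even order $N=N_0+O(\log N_0)$, independent of $m$, at which $\hat A$ has a positive real eigenvalue with probability $1-o(1)$.*

The proof shows that $\det(-\hat A)<0$. The sign is set by a rank-one term, which comes from sampling fluctuations in (a) and from the absence of the constant monomial in (b).

### A. Reduction to the highest degrees

In both cases the chosen order will satisfy $N\sim N_0$ and $1\le\sigma\le r^{-o(1)}$. Work on the event (6), with $b$ large enough that (5) holds. Let $\tau$ extract the terms in $\mathcal H=\mathcal H_{N-p+2}\oplus\dots\oplus\mathcal H_N$, so that $G=G\tau$.

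**Lemma 2.** *There is an operator $X=\tau\Pi G+O(r^c)$ on $\mathcal H$ such that $\det(I+X)<0$ implies that $\hat A$ has a positive real eigenvalue.*

*Proof.* Lemma 1 applies to $D$ and gives

$$Y_DW=I+Y_DSE=I+D_0^{-1}\Pi G+O^*(r\sigma).$$

The diagonal block on the degrees below $\mathcal H$ is $I+O^*(r\sigma)$ and has positive determinant. Define $I+X$ to be its Schur complement. Since $\tau D_0^{-1}=\tau+O(\|e^{TJ}\|_\infty^N)$, the operator $X$ has the stated form.

If $\det(I+X)<0$, then the matrix $[\langle Dx^\alpha,Wx^\beta\rangle_m]$ has negative determinant. Hence $W$ is injective on the data and $\det(Y_WD)<0$. As $\det(-\bar L)>0$, equation (9) gives $\det(-\hat L)<0$. The real polynomial $\det(\lambda I-\hat L)$ then has a positive root. ∎

Write $a\otimes w$ for the map $q\mapsto w(q)a$. In any norm,

$$w(a)\le-2,\quad \|X'\|(1+\|a\|\|w\|)\le\tfrac14\quad\Longrightarrow\quad\det(I+a\otimes w+X')<0. \tag{14}$$

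Indeed, the determinant equals $\det(I+X')\,[1+w((I+X')^{-1}a)]$. The first factor is positive, and the second is at most $-2/3$.

Let $|g|_1$ and $|g|_2$ be the $\ell^1$ and $\ell^2$ norms of the coefficients of $g$, and put $j(\alpha)=\alpha_2+\dots+\alpha_d$. For maps between degrees $N+O(1)$, the operator norms induced by $|\cdot|_1$, $|\cdot|_2$, and $\|\cdot\|$ agree up to factors $O^*(1)$. Let $\mu$ be the probability vector with entries $\mu_k=|(e^{t^*J})_{1k}|/\Lambda>0$.

**Lemma 3.** *Let $g\in\mathcal H_n$ satisfy $|g_\alpha|\le C(1+j(\alpha))$. Then $|S_0g|_1\le Cn^{-1/2}\Lambda^n$. The coefficients of $S_0g$ outside*

$$\Omega_n=\{\beta:|\beta|=n,\ \|\beta-n\mu\|_\infty\le\sqrt n\log^2n\}$$

*have absolute sum at most $C\Lambda^ne^{-c\log^2n}$.*

*Proof.* The coefficients of $U_tx^\alpha$ are dominated by those of $\prod_i(\sum_k|(e^{tJ})_{ik}|x_k)^{\alpha_i}$. By Assumption 2, for $t\in[0,T]$ the latter sum to

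$$\prod_i\rho_i(t)^{\alpha_i}\le\Lambda^n\exp\big(-cn(t-t^*)^2-cj(\alpha)\big).$$

This proves the first claim. It also allows the terms with $|t-t^*|>n^{-1/2}\log n$ or $j(\alpha)>\log^2n$ to be discarded. For the remaining terms, the normalized dominating coefficients are the law of a sum of $n$ independent random coordinate vectors. That sum has mean $n\mu+O(\sqrt n\log n)$, so Hoeffding's inequality proves the second claim. ∎

Let $\Pi_0$ and $\Pi_1$ be the $L^2$ projections onto $\mathcal P$ and $\mathbb R\oplus\mathcal P$, respectively. With $B=\sum_{|\alpha|\le N}P_\alpha(0)P_\alpha$,

$$\Pi_0g=\Pi_1g-(\Pi_1g)(0)\frac{B}{B(0)},\qquad \|B\|_{L^2}^2=B(0)\asymp N^d. \tag{15}$$

For $|\beta|\in\{N+1,N+2\}$, one has $\Pi_1x^\beta=x^\beta-P_\beta/\kappa_\beta$.

For $\deg g\le N+2$, put $\tilde g=g-\Pi_0g$. Then $\Pi g-\Pi_0g=\Pi\tilde g$. The normal equations and the definition of $\delta$ give, for $q\in\mathcal P$,

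$$\|\Pi\tilde g\|_{L^2}\le2\delta\|\tilde g\|_{L^2},\qquad \langle q,\Pi\tilde g\rangle_{L^2}=\langle q,\tilde g\rangle_m+O(\delta^2\|q\|_{L^2}\|\tilde g\|_{L^2}). \tag{16}$$

### B. Proof of Theorem 2(a)

Put $\Sigma=\sigma N^{(3-d)/4}$, and take the least odd $N$ with $\Sigma\ge N^{1/8}\sqrt m$. Then $N=N_0+O(\log m)$ and $\Sigma\asymp N^{1/8}\sqrt m$. In this case $G$ maps $\mathcal H=\mathcal H_N$ to $\mathcal H_{N+1}$.

*Step 1: $G$ is nearly of rank one.* Set $u=Gx_1^N$, $w(q)=q(y/\Lambda)$, and $G'=G-u\otimes w$. The claim is that

$$\Sigma N^{-o(1)}\le|u|_2\le C\Sigma,\qquad |G'x^\alpha|_2\le C\Sigma N^{-1/2}e^{-cj(\alpha)}. \tag{17}$$

For $z$ on the complex unit torus and $t\in[0,T]$, put

$$\zeta=e^{tJ}z,\qquad s=|t-t^*|+\operatorname{dist}(z,\{e^{i\vartheta}v:\vartheta\in\mathbb R\}).$$

Assumption 2 gives $|\zeta_1|\le\Lambda e^{-cs^2}$. For small $s$ and $i\ge2$, the ratio $\zeta_i/\zeta_1=y_i/\Lambda+O(s)$ has modulus at most $(1+\theta)/2$. For $s$ bounded away from zero, $\|\zeta\|_\infty\le\Lambda-c$. Expanding $F_2x^\alpha=\sum_i\alpha_ix^{\alpha-e_i}(f_2)_i$ in these two regions gives

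$$|(F_2x^\alpha)(\zeta)-w(x^\alpha)(F_2x_1^N)(\zeta)|\le C(1+Ns)\Lambda^Ne^{-cNs^2-cj(\alpha)}.$$

Also $|(F_2x_1^N)(\zeta)|\le CN\Lambda^Ne^{-cNs^2}$. Integration in $t$, followed by Parseval's identity on the torus, proves both upper bounds in (17).

Since $\nu\ne0$, Laplace's method gives $|u(v)|\asymp\sigma\sqrt N$. By Lemma 3, the coefficients outside $\Omega_{N+1}$ contribute negligibly to $u(v)$. That set has $N^{(d-1)/2+o(1)}$ elements, so the Cauchy–Schwarz inequality gives the lower bound.

*Step 2: The sampling fluctuation.* For $g\in\mathcal H_{N+1}$, parity gives $\tau\Pi_0g=0$. Moreover, $P_\alpha\in\mathcal P$ when $|\alpha|=N$. Thus (16) implies

$$\tau\Pi g=Zg+O^*(|g|_2/m),\qquad Zg=\sum_{|\alpha|=N}\kappa_\alpha\langle P_\alpha,\tilde g\rangle_m\,x^\alpha,$$

with the error measured in $|\cdot|_1$.

To bound the variances, write $\tilde g=g^\perp-g^\perp(0)B/B(0)$, where $g^\perp=\sum_\beta g_\beta P_\beta/\kappa_\beta$. Distinct multi-indices of degree $N+1$ differ in a coordinate other than the first. Orthogonality in those coordinates and the fourth-moment bound give

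$$\|P_{\alpha_1}(x_1)g^\perp\|_{L^2}^2\le C\log N\,\|g^\perp\|_{L^2}^2 .$$

Next, $|g^\perp(0)|\le CN^{(d-1)/2}\|g^\perp\|_{L^2}$. By (15), the second term of $\tilde g$ has $L^2$ norm at most $CN^{-1/2}\|g^\perp\|_{L^2}$, which compensates for $|P_{\alpha_1}|\le\sqrt{2N+1}$. Bounding the other factors of $P_\alpha$ uniformly gives

$$\kappa_\alpha\|P_\alpha\tilde g\|_{L^2}\le C(1+j(\alpha))^d\sqrt{\log N}\,|g|_2 .$$

Equip $\mathcal H_N$ with the norm $|q|_*=\sum_\alpha(1+j(\alpha))^{-3d}|q_\alpha|$, which agrees with $|q|_1$ up to a power of $N$. Each $P_\alpha\tilde g$ has mean zero, so

$$\mathbb E|Zg|_*\le C\sqrt{(\log N)/m}\;|g|_2 .$$

Since $|w(x^\alpha)|\le\theta^{j(\alpha)}$, the functional $w$ has bounded dual norm. Also $\|ZG'\|_*\le\sum_\alpha(1+j(\alpha))^{3d}|ZG'x^\alpha|_*$. By (17) and Markov's inequality, with probability $1-o(1)$,

$$X=Zu\otimes w+X',\qquad |Zu|_*\le N^{1/8+o(1)},\qquad \|X'\|_*\le N^{-3/8+o(1)}.$$

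Here $X'=ZG'+O^*(m^{-1/2})+O(r^c)$, and $b$ is chosen large enough to absorb the middle term. The smallness condition in (14) follows.

*Step 3: The sign.* The scalar $w(Zu)$ is the sample mean of the centered polynomial

$$\psi=\tilde u\sum_{|\alpha|=N}w(x^\alpha)\kappa_\alpha P_\alpha .$$

Its highest homogeneous part is $uH$, where $H=\sum_{|\alpha|=N}w(x^\alpha)\kappa_\alpha^2x^\alpha$. Expanding $\psi$ in Legendre polynomials gives $\|\psi\|_{L^2}\ge2^{-2N-1}|uH|_2$. Uniformly on the torus,

$$\frac{H(z)}{4^Nz_1^N}\longrightarrow\frac2\pi\prod_{i\ge2}\Phi\Big(\frac{y_iz_i}{\Lambda z_1}\Big),\qquad \Phi(s)=\sum_{n\ge0}4^{-n}\kappa_n^2s^n .$$

The coefficients of $\Phi$ decrease from $1$ to $2/\pi$, so $|(1-s)\Phi(s)|\ge2/\pi$ in the unit disc. Hence $|H|\ge c4^N$ on the torus, and $\|\psi\|_{L^2}\ge c|u|_2$.

The standard deviation of $w(Zu)$ is therefore at least $N^{1/8-o(1)}$. Since $\psi$ has degree $2N+1$, its supremum on the cube is $O^*(\|\psi\|_{L^2})$. For large $b$, the Berry–Esseen theorem gives $\Pr(w(Zu)\le-2)\to1/2$. Criterion (14) and Lemma 2 complete the proof. ∎

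### C. Proof of Theorem 2(b)

Take the least even $N\ge2$ with $\sigma\ge N^{d+2}$. Then $N=N_0+O(\log N_0)$ and $\sigma=O^*(1)$. By (15) and (16),

$$X=X_1+a\otimes w+O^*(m^{-1/2})+O(r^c),$$

where now

$$X_1=\tau\Pi_1G,\qquad a=-\tau B/B(0),\qquad w(q)=(\Pi_1Gq)(0).$$

In the norm $|\cdot|_1$, both $\|X_1\|$ and $\|a\|\|w\|$ are $O^*(1)$.

*Step 1: Removing $X_1$.* Put $|g|_\theta=\sum_\alpha\theta^{j(\alpha)}|g_\alpha|$. On $\mathcal H_n$, for $t\in[0,T]$,

$$|U_tg|_1\le\Lambda^n|g|_\theta,\qquad |U_tg|_\theta\le\Lambda_1^n|g|_1 .$$

Here $\Lambda_1$ is the largest row sum over $[0,T]$ after columns $2,\dots,d$ of $e^{tJ}$ are multiplied by $\theta$. Assumption 2 gives $\Lambda_1<\Lambda$. For $|\beta|\in\{N+1,N+2\}$,

$$\tau\Pi_1x^\beta=\sum_i\frac{\beta_i(\beta_i-1)}{2(2\beta_i-1)}x^{\beta-2e_i}.$$

Thus $\tau\Pi_1$, like $F_3$, shifts multi-indices by bounded amounts and is $O^*(1)$ in both norms. It follows that

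$$GX_1=\epsilon^2S_0F_3\tau\Pi_1S_0F_3=O^*\big((\Lambda_1/\Lambda)^N\big).$$

Both $X_1^2$ and $(a\otimes w)X_1$ are therefore exponentially small. In particular, $\det(I-X_1)>0$, and

$$(I+X)(I-X_1)=I+a\otimes w+O^*(m^{-1/2})+O(r^c).$$

For large $b$, criterion (14) reduces the theorem to showing that $w(a)\to-\infty$.

*Step 2: Evaluating $w(a)$.* Call a multi-index even if all its entries are even, and put $n=N+2$. One has $\tau B=(-1)^{N/2}2^Nh$, where

$$h=\sum_{|\alpha|=N,\ \alpha\text{ even}}h_\alpha x^\alpha,\qquad h_\alpha=2^{-N}\kappa_\alpha|P_\alpha(0)|\asymp1 .$$

For $|\beta|=n$, the value $(\Pi_1x^\beta)(0)=-P_\beta(0)/\kappa_\beta$ vanishes unless $\beta$ is even. For even $\beta$, it equals $(-1)^{N/2}2^{-n}\prod_i\ell_{\beta_i}$, where

$$\ell_{2k}=4^k\binom{2k}{k}\Big/\binom{4k}{2k}=\sqrt2\Big(1-\frac1{16k}+O(k^{-2})\Big).$$

The two signs cancel, leaving

$$w(a)=-\frac{\epsilon}{4B(0)}\mathcal E(F_3h),\qquad \mathcal E(g)=\sum_{\beta\text{ even}}(S_0g)_\beta\prod_i\ell_{\beta_i}. \tag{18}$$

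The weights $\prod_i\ell_{\beta_i}$ are bounded. On the even indices of $\Omega_n$ they equal $c_n+O(n^{-3/2}\log^2n)$, with $c_n\to2^{d/2}$.

The sum of the even coefficients of a polynomial is its average over the vertices of the cube. For a vertex $v'\ne\pm v$, Assumption 2 gives $\sup_t\|e^{tJ}v'\|_\infty<\Lambda$, so its contribution is exponentially smaller than $\Lambda^n$. For every $g$ covered by Lemma 3, therefore,

$$\mathcal E(g)=2^{1-d}c_n\int_0^Tg(e^{tJ}v)\,dt+O(\Lambda^nn^{-2}\log^2n). \tag{19}$$

Apply this to $g=F_3h/N$, whose coefficients are bounded. For $t$ near $t^*$ and $\zeta=e^{tJ}v$,

$$g(\zeta)=\zeta_1^{N-1}\Big[(f_3(\zeta))_1\frac{h(\zeta)}{\zeta_1^N}+O(1/N)\Big]\ge c\,\zeta_1^{N-1},$$

because $\nu>0$ and all the terms of $h$ are nonnegative. The remaining times contribute an exponentially smaller amount. Hence $\mathcal E(F_3h)\ge c\sqrt N\Lambda^N$, and (18) gives $w(a)\le-c\sigma N^{1/2-d}\to-\infty$. ∎

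### D. The unstable mode reaches the state

An unstable eigenvalue could, in principle, be invisible in the first $d$ coordinates. The following result excludes this. Its proof adapts the idea of fixed modes [14] and the irreducibility argument for basis polynomials of connected matroids [15].

**Theorem 3.** *Let Assumptions 1 and 3 hold, let $r$ be small, and let $m\ge2\mathbb M^2$. Almost surely, if $\hat A$ has an eigenvalue with positive real part, then $\hat z|_d$ is unbounded on $[0,\infty)$ for almost every $x(0)$.*

*Proof.* The operator $S$ is injective on analytic germs vanishing at $0$. Indeed, it acts on their lowest homogeneous part by $S_0$, whose eigenvalues $(e^{T\lambda}-1)/\lambda$, with $\operatorname{Re}\lambda<0$, are nonzero.

Put $s=Sl$, $s'=SLl$, and $\Theta=(ss^T,ss'^T)$. Let $\mathcal V$ be the span of the values of $\Theta$, so that $\dim\mathcal V\le2\mathbb M^2$. Since $\Theta(0)=0$, the values of its partial derivatives also span $\mathcal V$. The analytic map

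$$(\xi_1,\dots,\xi_m)\mapsto(M_0,M_1)=\sum_i\Theta(\xi_i)$$

is therefore a submersion somewhere, and hence almost everywhere. Thus $(M_0,M_1)$ has a density on $\mathcal V$. Almost surely, $M_0$ is invertible and $\hat L=M_0^{-1}M_1$.

The polynomial $\det M_0$ on $\mathcal V$ is irreducible over $\mathbb C$. To see this, choose more than $\mathbb M$ generic points $\zeta_i$ whose $\Theta$-values span $\mathcal V$, and substitute $\sum_it_i\Theta(\zeta_i)$. By Cauchy–Binet, the result is $\sum_{|I|=\mathbb M}c_I\prod_{i\in I}t_i$, with every $c_I>0$. A factorization would split the variables into two nonempty sets, each meeting every $I$ in a fixed number of elements. This is impossible.

Now $\chi=\det(\lambda M_0-M_1)$ is homogeneous in $(M_0,M_1)$ and has leading coefficient $\det M_0$ in $\lambda$. All but one of its irreducible factors have constant leading coefficient and, by homogeneity, do not depend on the data. Write $\chi=\chi_0(\lambda)\chi_1$, with $\chi_1$ irreducible.

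If $\chi_0(\lambda)=0$, evaluation at sums of $\mathbb M$ values of $\Theta$ shows that the components of $\lambda s-s'$ are linearly dependent. Injectivity of $S$ then gives $Lq=\lambda q$ for a nonzero complex polynomial $q$ with $q(0)=0$. Its lowest homogeneous part shows that $\operatorname{Re}\lambda<0$. Every unstable eigenvalue is therefore a root of $\chi_1$.

Consider

$$R_i(\lambda)=(\lambda I-\hat L)^{-1}x_i=\operatorname{adj}(\lambda M_0-M_1)M_0x_i/\chi .$$

Suppose $\chi_1$ divided every entry of the numerator, for every $i$. By homogeneity, each $R_i$ would be independent of the data. Evaluating $(\lambda M_0-M_1)R_i=M_0x_i$ at a single $\Theta(\xi)$, and using injectivity of $S$, would give $(\lambda-L)R_i=x_i$. Expansion at $\lambda=\infty$ would then put every $L^kx_i$ in $\mathcal P$, contrary to Assumption 3.

Some numerator entry is thus coprime to $\chi_1$. Their resultant is almost surely nonzero, so every root of $\chi_1$ is a pole of the corresponding $R_i$. The Laplace transform of $\hat z_i$ is $R_i(\lambda)$ evaluated at $x(0)$. It retains the pole for $x(0)$ outside the zero set of a nonzero polynomial, and a pole in the right half-plane rules out boundedness. ∎

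## VI. Order Selection

**Corollary 1.** *Under the hypotheses of Theorem 2(a), $N_c=N_0+O(\log m)$. Under those of Theorem 2(b), $N_c=N_0+O(\log N_0)$. In both cases,*

$$N_c=(1+o(1))\,\frac{(p-1)\log(1/r)}{\log\max_{t\ge0}\|e^{tJ}\|_\infty}. \tag{20}$$

*If Assumption 3 also holds, then, at the orders and with the probabilities in Theorem 2, the prediction error is unbounded for almost every initial state.*

*Proof.* Condition (10) holds for all $N\le N_0-C\log N_0$. By (6), condition (5) holds at the largest such order, and hence at all smaller ones, with probability $1-o(1)$. Theorem 1 gives the lower bound on $N_c$, and Theorem 2 gives the upper bound. For large $b$, $m\ge2\mathbb M^2$, so Theorem 3 applies. ∎

For a prescribed error $\Delta$, Theorem 1 certifies the least $N$ with $r(CNr)^N\le\Delta$, provided that (5) and (10) hold. At the last certified order, the error bound is

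$$\exp\Big(-(1+o(1))\,\frac{(p-1)\log^2(1/r)}{\log\Lambda}\Big).$$

Under the hypotheses of Corollary 1, including Assumption 3, increasing that order by a fraction $o(1)$ can make the error unbounded.

## VII. The Van der Pol Oscillator

The example in [1], sampled there with $T=10$, is

$$\dot x_1=x_2,\qquad \dot x_2=-x_1-x_2+x_1^2x_2. \tag{21}$$

Its first component is linear, so $\nu=0$. The error term in (19) is small enough to cover this case.

**Proposition 1.** *For (21), with any fixed $T>2\log2$ and $m\ge N_0^b$ for a sufficiently large $b$, the conclusions of Theorem 2(b) and Corollary 1 hold, including unbounded prediction error. In particular,*

$$N_c=\frac{2\log(1/r)}{\frac12\log3-\frac{\pi}{6\sqrt3}}+O(\log\log(1/r))=(8.09\ldots+o(1))\log(1/r).$$

*Proof.* Put $\vartheta=\sqrt3t/2$. The linearized trajectory from $v=(1,1)$ is

$$\zeta(t)=2e^{-t/2}\big(\cos(\vartheta-\pi/3),\ \cos(\vartheta+\pi/3)\big).$$

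The components of the trajectory from $(1,-1)$ are, up to sign, diagonal entries of $e^{tJ}$. They have modulus at most $\min\{1,2e^{-t/2}\}$, where the bound $1$ follows from $J+J^T\preceq0$. Thus $\|e^{TJ}\|_\infty\le2e^{-T/2}<1$.

Inspection of the critical points gives $|\zeta_2|\le1$. The function $|\zeta_1|$ has its unique maximum at $\vartheta=\pi/6$, with value

$$\Lambda=\sqrt3\,e^{-\pi/(6\sqrt3)}\approx1.280 .$$

At this time, the first row of $e^{t^*J}$ is $(2\Lambda/3,\Lambda/3)$, and $\rho_1''(t^*)=-\Lambda$. This verifies Assumptions 1 and 2. Assumption 3 holds because the highest term of $(f\cdot\nabla)^kx_2$ is $x_1^{2k}x_2$.

The proof of Theorem 2(b) uses $\nu>0$ only after (19). Here

$$F_3h=\sum_\alpha\alpha_2h_\alpha x_1^{\alpha_1+2}x_2^{\alpha_2}$$

satisfies the hypothesis of Lemma 3 without division by $N$. On $\mathbb R^2$, it is at least $cx_1^Nx_2^2$. Since $\zeta_2$ has a simple zero at $t^*$,

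$$\int_0^T(F_3h)(\zeta(t))\,dt\ge cN^{-3/2}\Lambda^N .$$

This dominates the error in (19). Equation (18) gives $w(a)\le-c\sigma N^{-d-3/2}\to-\infty$, as required. ∎

## VIII. Discussion

For the system, estimator, and trajectory length used in [1], a critical order exists on every sufficiently small square, without noise or rounding. Collecting more trajectories does not remove it. The model-based Carleman matrix of the same system is Hurwitz at every order.

The overshoot is responsible for the logarithmic scale. If $\Lambda=1$, so that the box is invariant under the linearized flow, Theorem 1 certifies orders up to a positive power of $1/r$. This includes every scalar system satisfying Assumption 1.

Formula (20) is asymptotic as $r\to0$. It does not predict the numerical optimum found in [1] with $r=1$ and $209$ trajectories. It also concerns stability and accuracy for all time, and an unstable model may still be accurate on a short interval.

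## IX. Conclusion and Future Work

The stability of the identified Carleman model is controlled by the gain $r^{p-1}\Lambda^N$. A small gain yields an error bound for all time. For the quadratic and cubic systems of Theorem 2, and for the oscillator (21), stability is lost at asymptotically the order where this gain reaches one.

The matching upper bound is not proved here for inward cubic terms or for $p\ge4$. Nor is it shown that every order beyond the critical one is unstable. Finally, the negative term in (18) is created by omitting the constant monomial from the lifting, and it remains open whether including that monomial postpones the instability.

## References

[1] M. Abudia, J. A. Rosenfeld, and R. Kamalapurkar, "Carleman lifting for nonlinear system identification with guaranteed error bounds," arXiv:2205.15009.

[2] M. Forets and A. Pouly, "Explicit error bounds for Carleman linearization," arXiv:1711.02552.

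[3] A. Amini, C. Zheng, Q. Sun, and N. Motee, "Carleman linearization of nonlinear systems and its finite-section approximations," arXiv:2207.07755.

[4] M. Boreale and L. Collodi, "New convergence results for Carleman linearization," arXiv:2606.24473.

[5] F. Nüske, S. Peitz, F. Philipp, M. Schaller, and K. Worthmann, "Finite-data error bounds for Koopman-based prediction and control," arXiv:2108.07102.

[6] D. Fassler, R. Morris, J. Bramburger, and S. Brugiapaglia, "Finite-data error bounds for approximating the Koopman operator: Sampling measures, super-polynomial convergence and regularization," arXiv:2609.31817.

[7] C. Wormell, "Sampling pseudospectrum for data-driven matrices," arXiv:2605.15234.

[8] A. Mauroy and I. Mezić, "Analytic extended dynamic mode decomposition," arXiv:2405.15945.

[9] I. Ishikawa, "Finite-dimensional approximations of push-forwards on locally analytic functionals," arXiv:2404.10769.

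[10] A. Čukarska, M. Gollwitzer, V. M. Li, V. Fediukov, Z. Monfared, and F. Dietrich, "Data-driven random-feature approximation of Koopman generators of nonlinear continuous-time systems," arXiv:2610.39897.

[11] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*. Princeton University Press, 2005.

[12] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[13] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, 2013.

[14] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[15] Y.-B. Choe, J. G. Oxley, A. D. Sokal, and D. G. Wagner, "Homogeneous multivariate polynomials with the half-plane property," *Adv. Appl. Math.*, vol. 32, 2004.
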